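\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}
 {{\sl Proof.}\hspace*{1ex}}
 {{\nopagebreak\hspace*{\fill}$\Box$\par\vspace{12pt}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\begin{center}
{\LARGE The dimension needed to project a trust region subproblem}
\par\bigskip Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A trust region subproblem minimizes a model over a unit ball cut by $m$ linear inequalities. Suppose the model is linear of unit norm and the feasible set contains a ball of radius $r$. In the Euclidean norm, a random projection to $O(\log m/(\eps r)^2)$ variables preserves the optimal value up to $\eps$. We show that this bound can be neither lowered nor extended to any other $\ell_p$ norm. Our lower bounds hold, for $\eps$ and $r$ below a universal constant, against all reductions that return a subproblem of the same form and do not depend on the right-hand side, including nonlinear and data-dependent ones. For $p=2$ and $m\ge(\eps r)^{-3}$, the bound above is optimal in all three parameters, even if each right-hand side may fail with probability $1/40$. For fixed $1<p<\infty$ with $p\ne2$, $m\ge e^{1/(\eps r)}$ and failure probability at most $1/m$, the optimal number of variables is $e^{\Theta(1/(\eps r))}\log m$; the upper bound comes from a nonlinear random projection. For $p=1$ and $p=\infty$, $\Omega(m)$ variables are needed.
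\end{abstract}

\section{Introduction}

Trust Region (TR) methods repeatedly minimize a simple model of the objective over a ball around the current iterate \cite{CSV}. The user chooses the norm that defines this ball. With an $\ell_p$ norm, a linear model and linear constraints, the scaled subproblem is
\begin{equation}\label{eq:orig}
v(b)=\min\,\{c^\top x \mid Ax\le b,\ \|x\|_p\le1,\ x\in\R^n\},
\end{equation}
where $A\in\R^{m\times n}$ and $\|c\|_q\le1$. Throughout the paper $1/p+1/q=1$. The {\it fullness} of the feasible set is the largest radius of an $\ell_p$ ball inside it. We call $b$ {\it $r$-full} if the fullness is at least $r$.

For $p=2$, Vu, Poirion, D'Ambrosio and Liberti \cite{VPDL} proposed replacing $(A,c)$ by $(AP^\top,Pc)$, where $P$ is a $d\times n$ Gaussian matrix. Their error estimate is proportional to the distortion of $P$ divided by the fullness. For error $\eps$, fullness $r$ and failure probability $\gamma$, it calls for
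\begin{equation}\label{eq:vpdl}
d=O\!\left(\frac{\log(m/\gamma)}{\eps^2r^2}\right)
\end{equation}
variables. They also treat quadratic models, and developed the approach further in \cite{VPDL19,DLPV}.

One point about this estimate needs care. The analysis in \cite{VPDL} uses both $\|Px\|_2\approx\|x\|_2$ and $PP^\top\approx I$. These require entries of variance $1/d$ and $1/n$ respectively, so they are incompatible when $d\ll n$. Indeed, without linear constraints, the best feasible point in a random $d$-dimensional subspace has value only about $-\sqrt{d/n}\,\|c\|_2$. The lifted point $P^\top u$ therefore cannot in general be both feasible and nearly optimal. With variance $1/d$, Eq.~\eqref{eq:vpdl} does give the right order for preserving the {\it optimal value}. This is the guarantee we study, and we prove the version of it that we need.

\subsection{The question\dots}

Can Eq.~\eqref{eq:vpdl} be improved? The factor $r^{-2}$ comes from a repair step in the analysis, and one might hope to avoid it by adapting the projection to the data. One might also hope for a similar bound in other norms, possibly through a nonlinear map.

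We use a definition that allows both. Any pair $(\bar A,\bar c)\in\R^{m\times d}\times\R^d$ defines a {\it reduced problem}
\begin{equation}\label{eq:red}
\bar v(b)=\min\,\{\bar c^\top u\mid \bar Au\le b,\ \|u\|_p\le1,\ u\in\R^d\},
\end{equation}
with $\bar v(b)=+\infty$ if it is infeasible. The pair is {\it accurate at $b$} if $|\bar v(b)-v(b)|\le\eps$. An {\it $(\eps,r,\gamma)$-reduction} of $(A,c)$ is a random pair such that
\[
\mbox{\sf Prob}\,[(\bar A,\bar c)\mbox{ is accurate at }b]\ge1-\gamma\qquad\mbox{for each $r$-full }b.
\]
Its distribution may depend on $(A,c)$ in any way, at any computational cost. Like the projection of \cite{VPDL}, it may not depend on $b$. Some such restriction is necessary, since otherwise one could solve Eq.~\eqref{eq:orig} and return a problem in one variable. Let $d_p(m,\eps,r,\gamma)$ be the least $d$ such that every $(A,c)$ with at most $m$ constraints, in any dimension $n$, has such a reduction to $d$ variables.

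The two modified problems in \cite{VPDL} fit this definition. A change of radius can be absorbed into $(\bar A,\bar c)$. If $A$ has unit rows and the guarantee holds with $b+\beta\one$ in Eq.~\eqref{eq:red}, where $0\le\beta\le\eps r$, then the same pair is a $(2\eps,2r,\gamma)$-reduction. This is because tightening a $2r$-full vector by $\beta\one$ leaves it $r$-full and changes $v$ by at most $\beta/r$, as one sees by moving an optimum towards the center of the inscribed ball.

The lower bounds we know of answer different questions. The Johnson-Lindenstrauss lemma is optimal for pairwise distances and inner products \cite{LN,AK} (see \cite{Jain} for the full parameter range), but a reduction only has to preserve optimal values. The bounds of \cite{Rank} concern linear programs restricted to a Gaussian subspace. For $p\ne2$, Walsh matrices rule out {\it linear} dimension reduction \cite{CS,LMN,JN}. For nonlinear maps that preserve the distances between $N$ points of $\ell_p$ up to a constant factor, a lower bound of about $(\log N)^{p/2}$ holds when $2<p<\infty$ \cite{NR}, and dimension $N^{o(1)}$ suffices when $1<p<\infty$ \cite{OAI}. We make no claim about that metric problem.

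\subsection{\dots and its answer}

The symbols $\kappa,\C$ denote positive universal constants, and $\kappa_p,\C_p$ denote positive constants that depend only on $p$. Their values may change from line to line.

\begin{theorem}\label{thm:main}
Let $0<\eps,r\le10^{-4}$.
\begin{itemize}
\item[(i)] If $m\ge(\eps r)^{-3}$ and $0\le\gamma\le1/40$, then
\[
\kappa\,\frac{\log m}{\eps^2r^2}\le d_2(m,\eps,r,\gamma)\le\C\,\frac{\log m}{\eps^2r^2}.
\]
\item[(ii)] If $1<p<\infty$, $p\ne2$, $m\ge e^{1/(\eps r)}$ and $0\le\gamma\le1/m$, then
\[
\kappa_p\,e^{\kappa/(\eps r)}\log m\le d_p(m,\eps,r,\gamma)\le e^{\C_p/(\eps r)}\log m.
\]
\item[(iii)] If $p\in\{1,\infty\}$, $m\ge2$ and $0\le\gamma\le1/40$, then $d_p(m,\eps,r,\gamma)\ge m/8$.
\end{itemize}
\end{theorem}

So in the Euclidean norm, knowledge of the data saves only a constant factor over a Gaussian matrix in the worst case. For any other fixed $p\in(1,\infty)$, however close to $2$, the dependence on $m$ remains logarithmic, but the dependence on error and fullness becomes exponential. The condition $\gamma\le1/m$ in (ii) is a fair basis for comparison, since setting $\gamma=1/m$ changes Eq.~\eqref{eq:vpdl} only by a constant factor.

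All our hard instances consist of thin wedges, which turn an error $\eps r$ in a constraint into an error of order $\eps$ in the value. We show that a few optimal values then force a reduction to respect short linear relations between the constraints, up to an error $O(\eps r)$. Part (i) follows by a counting argument modeled on \cite{LN,AK}. For (ii), we take as constraints all the intermediate stages of the fast Walsh transform. Its $\log_2n$ stages are linked by three-term relations, and the errors only add up from stage to stage. When $\log n$ is a small multiple of $1/(\eps r)$, the reduction is thus close to a linear map, and a robust form of the argument of Lee, Mendel and Naor \cite{LMN} applies.

The upper bound in (ii) needs a map that nearly preserves the $\ell_q$ norms of {\it all} convex combinations of the constraint rows. The closest earlier results concern pairwise distances. Bartal and Gottlieb \cite{BG} preserve a bounded range of distances for $q\le2$, with exponential dependence on the accuracy. Eskenazis \cite{Esk} obtains additive error for sets whose coordinatewise maximum has bounded norm. Our map spreads the norm over many scales, as in \cite{BG}, and ends with empirical sampling, as in \cite{Esk}. Its near-linearity rests on an estimate of the type introduced by Kalton and Peck \cite{KP}.

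\section{Dimension bounds for linear and quadratic models}

We first describe what optimal values reveal about a reduced problem. We then prove the lower bounds, and finally construct the matching projections. Until Section~\ref{s:upper} we assume $0<\eps,r\le10^{-4}$ and put
\[
\rho=8r,\qquad \delta=5000\,\eps r.
\]

\subsection{Rigidity results}

Let $1\le p\le\infty$, let $w_1,\dots,w_N$ be vectors of unit $\ell_q$ norm, and put $w_{-i}=-w_i$. Their {\it wedge instance} has one extra variable $s$ and $2N$ constraints:
\begin{equation}\tag{$W$}
\min\,\{-s\mid \rho s+w_j^\top x\le b_j\ \ (j=\pm1,\dots,\pm N),\ \ \|(s,x)\|_p\le1\}.
\end{equation}
Given a pair $(\bar A,\bar c)$ with rows $\bar a_j$, the natural image of $w_j$ is
\[
z_j=\bar a_j+\rho\,\bar c.
\]
We allow $b_j=+\infty$, which deletes constraint $j$. The guarantee of a reduction extends to such $b$ by dominated convergence: for a fixed pair, constraint $j$ is redundant in both problems once $b_j$ is large enough.

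For each $j$, fix $x_j$ with $\|x_j\|_p=w_j^\top x_j=1$ and with support contained in that of $w_j$. An index set $J$ is {\it disjoint} if the vectors $w_j$, $j\in J$, have pairwise disjoint supports. We use three kinds of right-hand sides, which we call {\it tests}. In the last two, $b_j=+\infty$ for $j\notin J$.
\begin{itemize}
\item[(T1)] The two vectors $b=(+\infty,\dots,+\infty)$ and $b=\rho\one$.
\item[(T2)] For a disjoint set $J$ of size $k$: $b_j=\rho/2-k^{-1/p}$ on $J$.
\item[(T3)] For a set $J$ such that a positive combination of the $w_j$, $j\in J$, vanishes, and a point with $\|(s,x)\|_p\le1/4$: $b_j=\rho s+w_j^\top x$ on $J$.
\end{itemize}

\begin{lemma}\label{lem:tests}
Every test is $r$-full. Its value $v(b)$ equals $-1$ for (T1), is at least $-1/2$ for (T2), and equals $-s$ for (T3).
\end{lemma}
\begin{proof}
The rows have $\ell_q$ norm at most $2$. For fullness it is therefore enough to find a point of norm at most $1-r$ with slack at least $2r$ in every constraint. For (T1), take the origin. For (T2), take $(0,-(1-r)k^{-1/p}\sum_{j\in J}x_j)$, whose slack is $\rho/2-rk^{-1/p}\ge3r$. For (T3), take $(s-1/4,x)$, whose slack is $\rho/4=2r$.

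For (T1), the point $(1,0)$ is feasible. For (T2), average the constraints. Since $\|k^{-1}\sum_{j\in J}w_j\|_q=k^{-1/p}$, every feasible point has first coordinate at most $1/2$. For (T3), the point $(s,x)$ is feasible, and the vanishing combination shows that no feasible point has a larger first coordinate.
\end{proof}

\begin{lemma}\label{lem:margin}
Let $(\bar A,\bar c)$ be accurate at (T1), and at (T2) for a disjoint set $J$ of size $k$. Then $\|\bar c\|_q\le1+\eps$, and:
\begin{itemize}
\item[(i)] no $u$ with $\|u\|_p\le1$ satisfies $z_j^\top u\le-(8k^{-1/p}+5\rho)$ for all $j\in J$;
\item[(ii)] if $J=\{j\}$, then $1/2\le\|z_j\|_q\le10$.
\end{itemize}
\end{lemma}
\begin{proof}
The first test in (T1) gives $\|\bar c\|_q\le1+\eps$. The second gives $u_1$ in the unit ball with $\bar Au_1\le\rho\one$ and $\bar c^\top u_1\le-1+\eps$.

(i) Suppose such a $u$ exists, and let $u'=(7u_1+u)/8$. For $j\in J$ we have $\bar a_j^\top u\le z_j^\top u+2\rho\le-8k^{-1/p}-3\rho$, so $\bar a_j^\top u'\le\rho/2-k^{-1/p}$. Thus $u'$ is feasible for the test (T2). But $\bar c^\top u'\le-3/4+\eps<-1/2-\eps$, which contradicts accuracy.

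(ii) Part (i) gives $\|z_j\|_q<8+5\rho\le10$. The reduced problem is feasible at the test, so $\|\bar a_j\|_q\ge1-\rho/2$. Hence $\|z_j\|_q\ge1-5\rho/2\ge1/2$.
\end{proof}

The next lemma is where the product $\eps r$ appears. After relabeling, a {\it relation} is an identity
\[
w_0+\alpha(w_1+\dots+w_k)=0,\qquad k\in\{1,2\},\quad\alpha=k^{-1/q},
\]
between vectors of the instance, where $\{1,\dots,k\}$ is disjoint. The {\it tests of the relation} are the $2k+3$ tests (T3) with $J=\{0,\dots,k\}$ and the points $0$, $\pm(1/4,0)$ and $\pm(0,x_j/4)$, $1\le j\le k$.

\begin{lemma}\label{lem:relation}
Let $(\bar A,\bar c)$ be accurate at the tests of a relation. If $\|\bar c\|_q\le2$ and $\|z_j\|_q\le10$ for $1\le j\le k$, then
\[
\|z_0+\alpha(z_1+\dots+z_k)\|_q\le590\,\eps\rho\le\delta-\eps\rho.
\]
\end{lemma}
\begin{proof}
Delete the constraints outside $J$, and regard $\bar v$ as a convex function on $\R^{k+1}$ with standard basis $e_0,\dots,e_k$. The tests are $0$, $\pm\rho\one/4$ and $\pm(e_j-\alpha e_0)/4$. They span $\R^{k+1}$, so $\bar v$ is finite near $0$ and has a subgradient $-y$ there:
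\begin{equation}\label{eq:sub}
\bar v(b)\ge\bar v(0)-y^\top b\ge-\eps-y^\top b\qquad\mbox{for all }b\in\R^{k+1}.
\end{equation}
For $\|u\|_p\le1$, take $b_j=\bar a_j^\top u$, so that $\bar v(b)\le\bar c^\top u$. As $u$ is arbitrary, Eq.~\eqref{eq:sub} gives $\|\bar c+\sum_jy_j\bar a_j\|_q\le\eps$.

For each test we have $v(-b)=-v(b)$. Applying Eq.~\eqref{eq:sub} to $b$ and $-b$ gives $|y^\top b+v(b)|\le2\eps$, that is,
\[
|\rho\,y^\top\one-1|\le8\eps,\qquad |y_j-\alpha y_0|\le8\eps\quad(1\le j\le k).
\]
Now
\[
y_0\Big(z_0+\alpha\sum_{j\ge1}z_j\Big)=\Big(\bar c+\sum_{j\ge0}y_j\bar a_j\Big)+(\rho\,y^\top\one-1)\,\bar c-\sum_{j\ge1}(y_j-\alpha y_0)z_j,
\]
and the right-hand side has norm at most $\eps+16\eps+160\eps=177\eps$. Finally $(1+k\alpha)y_0\ge y^\top\one-16\eps\ge0.9/\rho$. Since $1+k\alpha\le3$, we get $y_0\ge0.3/\rho$, and the claim follows.
\end{proof}

Applied to the relations $w_{-i}+w_i=0$, these lemmas let us read the numbers $w_i^\top x$ off a solution of the reduced problem.

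\begin{lemma}\label{lem:decode}
Suppose the wedge instance has an $(\eps,r,1/40)$-reduction to $d$ variables. Let $X$ be a finite set of points with $\|x\|_p\le1/4$. Then there are sets $I\subseteq\{1,\dots,N\}$ and $X'\subseteq X$ with $|I|\ge3N/4$ and $|X'|\ge3|X|/4$, and vectors $z_i,u_x\in\R^d$, such that
\[
\|z_i\|_q\le10,\qquad\|u_x\|_p\le1,\qquad|z_i^\top u_x-w_i^\top x|\le\delta\qquad(i\in I,\ x\in X').
\]
\end{lemma}
\begin{proof}
Put $i$ in $I$ if the random pair is accurate at seven tests: (T2) for $\{i\}$ and $\{-i\}$, and the five tests of the relation $w_{-i}+w_i=0$. Put $x$ in $X'$ if the pair is accurate at (T3) for the full index set and the point $(0,x)$. By Markov's inequality, $I$ is too small with probability at most $28/40$, and $X'$ with probability at most $4/40$. Accuracy at (T1) fails with probability at most $2/40$. Fix a pair for which none of these events occurs.

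For $x\in X'$, let $u_x$ solve the reduced problem at its test. Then $\bar c^\top u_x\le\eps$, so $z_{\pm i}^\top u_x\le\pm w_i^\top x+\eps\rho$. For $i\in I$, Lemmas~\ref{lem:margin} and~\ref{lem:relation} give $\|z_i\|_q\le10$ and $\|z_i+z_{-i}\|_q\le\delta-\eps\rho$. Hence also $z_i^\top u_x\ge w_i^\top x-\delta$.
\end{proof}

\subsection{Trust region subproblems with the Euclidean norm}

We use the dual Sudakov inequality of Pajor and Tomczak-Jaegermann \cite[Section~3.3]{LT}. Let $|\cdot|$ be a seminorm on $\R^d$ and $g$ a standard Gaussian vector. The inequality says that a Euclidean ball of radius $\eta$ can be covered by at most $\exp(\C\eta^2(\E|g|)^2/\theta^2)$ balls of $|\cdot|$-radius $\theta$.

\begin{theorem}\label{thm:euclid}
If $m\ge(\eps r)^{-3}$, then $d_2(m,\eps,r,1/40)\ge\kappa(\eps r)^{-2}\log m$.
\end{theorem}
\begin{proof}
Let $k=\lfloor(10^5\eps r)^{-2}\rfloor$, $t=\lfloor m/(2k)\rfloor$ and $N=kt$. Then $k\ge10^6$, $t\ge m^{1/3}$, $2N\le m$ and $\delta\le1/(16\sqrt k)$. Take the wedge instance of the standard basis of $\R^N$, and split the coordinates into $k$ blocks of size $t$. Let $X$ consist of the $t^k$ vectors that have exactly one nonzero entry in each block, equal to $1/(4\sqrt k)$. Given a reduction to $d$ variables, apply Lemma~\ref{lem:decode}.

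On average, a member of $X$ has at most $k/4$ nonzero entries outside $I$. So at least half of $X$ has $k/2$ or more nonzero entries in $I$, and at least a quarter of $X$ has this property and lies in $X'$. At most $t^{k/2}$ such vectors share the same restriction to $I$. Hence there is $X''\subseteq X'$ with $|X''|\ge t^{k/2}/4\ge m^{k/6}/4$ whose members have distinct restrictions to $I$.

Consider the seminorm $|u|=\max_{i\in I}|z_i^\top u|$. It satisfies $\E|g|\le10\sqrt{2\log m}$. For distinct $x,x'\in X''$,
\[
|u_x-u_{x'}|\ge\frac1{4\sqrt k}-2\delta\ge\frac1{8\sqrt k}.
\]
By the dual Sudakov inequality with $\theta=1/(20\sqrt k)$, a Euclidean ball of radius $\eta$ contains at most $\exp(\C\eta^2k\log m)$ of these points. This is at most $m^{k/12}$ for a small universal $\eta\in(0,1)$. The unit ball is covered by at most $(3/\eta)^d$ balls of radius $\eta$. Therefore $m^{k/6}/4\le(3/\eta)^dm^{k/12}$, which gives $d\ge\kappa k\log m$.
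\end{proof}

\subsection{Trust region subproblems with other $\ell_p$ norms}

The two polyhedral norms are the simplest cases.

\begin{theorem}\label{thm:ends}
If $p\in\{1,\infty\}$ and $m\ge2$, then $d_p(m,\eps,r,1/40)\ge m/8$.
\end{theorem}
\begin{proof}
Let $N=\lfloor m/2\rfloor$. We choose unit vectors $w_i$ and points $x_\sigma$ of norm $1/4$, for $\sigma\in\{\pm1\}^N$, such that $w_i^\top x_\sigma=\sigma_i/4$. For $p=\infty$, take $w_i=e_i$ and $x_\sigma=\sigma/4$. For $p=1$, index the coordinates by $\sigma$, and take $w_i=(\sigma_i)_\sigma$ and $x_\sigma=e_\sigma/4$.

Since $\delta<1/4$, Lemma~\ref{lem:decode} shows that the linear forms $z_i$, $i\in I$, realize at least three quarters of all $2^{|I|}$ strict sign patterns. In $\R^d$ they can realize at most $2\sum_{i<d}\binom{|I|-1}{i}$ patterns \cite{Cover}, which is at most $2^{|I|-1}$ if $d\le|I|/2$. Hence $d>3N/8\ge m/8$.
\end{proof}

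For the rest of this subsection, let $1<p<\infty$ and $p\ne2$. For $n=2^L$ with $L\ge1$, define
\[
H=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad U_j=2^{-1/q}\,I_2^{\otimes(j-1)}\otimes H\otimes I_2^{\otimes(L-j)},\qquad W_0=I_n,\qquad W_j=U_jW_{j-1}.
\]
The {\it butterfly} is the list of the $n(L+1)$ rows of $W_0,\dots,W_L$. Since $W_j=2^{-j/q}H^{\otimes j}\otimes I_2^{\otimes(L-j)}$, these rows have unit $\ell_q$ norm. Each row of $W_j$ equals $2^{-1/q}(w\pm w')$ for two disjointly supported rows $w,w'$ of $W_{j-1}$.

The {\it $\tau$-peak} of a vector is obtained by setting to zero all its entries of absolute value at most $\tau$.

\begin{lemma}\label{lem:fly}
There is $\kappa_*>0$, depending only on $p$, with the following property. Let $\tau>0$ and $Z_0,\dots,Z_L\in\R^{n\times d}$. Assume that, in the $\ell_q$ norm,
\begin{itemize}
\item[(a)] every row of every $Z_j$ has norm between $1/2$ and $10$;
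\item[(b)] every row of $Z_j-U_jZ_{j-1}$ has norm at most $1/(10L)$, for $1\le j\le L$;
\item[(c)] the $\tau$-peak of every row of $Z_0$ has norm at most $1/10$.
\end{itemize}
Then $\tau^qd\ge\kappa_*n$.
\end{lemma}
\begin{proof}
Write $\tn Z=(n^{-1}\sum_{i,l}|Z_{il}|^q)^{1/q}$, and let $\|Z\|_F$ be the Frobenius norm. The product $U=U_L\cdots U_1$ is $n^{1/2-1/q}$ times an orthogonal matrix. Let $\Lambda$ be $Z_0$ with the peaks of its rows removed. Its entries lie in $[-\tau,\tau]$, and $\tn{Z_0-\Lambda}\le1/10$.

Suppose $q<2$. For real $a,b$ we have $|a+b|^q+|a-b|^q\le2(a^2+b^2)^{q/2}\le2(|a|^q+|b|^q)$. So each $U_j$ is a contraction for $\tn\cdot$, and (b) telescopes to $\tn{Z_L-UZ_0}\le1/10$. Thus $\tn{U\Lambda}\ge3/10$. By H\"older's inequality and the bound $\|\Lambda\|_F^2\le\tau^{2-q}10^qn$,
\[
\frac3{10}\le n^{-1/q}(nd)^{1/q-1/2}\|U\Lambda\|_F=n^{-1/q}d^{1/q-1/2}\|\Lambda\|_F\le10^{q/2}\Big(\frac{\tau^qd}{n}\Big)^{1/q-1/2}.
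\]

Suppose $q>2$. Now $|a+b|^q+|a-b|^q\le(2a^2+2b^2)^{q/2}\le2^{q-1}(|a|^q+|b|^q)$, so each $U_j^{-1}$ is a contraction. For $Y=U^{-1}Z_L$, telescoping backwards gives $\tn{Y-Z_0}\le1/10$, and hence $\tn{Y-\Lambda}\le1/5$. Let $Y'$ be $Y$ with its entries clipped to $[-\tau,\tau]$. Clipping does not increase the distance to $\Lambda$, and $\tn\Lambda\ge2/5$, so $\tn{Y'}\ge1/5$. H\"older's inequality gives
\[
\|Y\|_F=n^{1/q-1/2}\|Z_L\|_F\le10\,d^{1/2-1/q}n^{1/q}.
\]
Therefore
\[
5^{-q}\le\tn{Y'}^q\le n^{-1}\tau^{q-2}\|Y\|_F^2\le100\Big(\frac{\tau^qd}{n}\Big)^{1-2/q}.
\]
In both cases the final exponent is positive, which proves the lemma.
\end{proof}

A single butterfly already gives an explicit instance that can be compressed by only a constant factor.

\begin{theorem}\label{thm:single}
Let $1<p<\infty$, $p\ne2$, $n=2^L$ and $\eps r\le1/(2\cdot10^5L)$. The wedge instance of the butterfly has $n+1$ variables and $m_0=2n(L+1)$ constraints. Every $(\eps,r,1/(10m_0))$-reduction of it has at least $\kappa_*10^{-q}n$ variables.
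\end{theorem}
\begin{proof}
Consider the tests (T1), the tests (T2) for all singletons, and the tests of two kinds of relations. The first kind is $w_{-i}+w_i=0$. The second is $(-w'')+2^{-1/q}(w+(\pm w'))=0$, for each row $w''=2^{-1/q}(w\pm w')$ of $W_1,\dots,W_L$. There are at most $2+m_0+5m_0/2+7nL\le8m_0$ tests. By the union bound, some realization of the reduction is accurate at all of them.

Let the rows of $Z_j$ be the images $z_i$ of the rows of $W_j$. Lemma~\ref{lem:margin} gives condition (a). Each row of $Z_j-U_jZ_{j-1}$ has norm at most $3\delta\le1/(10L)$: apply Lemma~\ref{lem:relation} to its relation of the second kind, and to at most two of the first kind to change signs. This is condition (b). Condition (c) holds for $\tau=10$, since all peaks then vanish. Now apply Lemma~\ref{lem:fly}.
\end{proof}

For example, fix $r$ and let $\eps$ be a small multiple of $1/\log n$. This instance needs $\kappa_pn$ variables, while every Euclidean instance with the same parameters reduces to $O(\log^3n)$ variables.

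To gain the factor $\log m$, we use many butterflies and show that there is not enough room for all of them to have large peaks.

\begin{theorem}\label{thm:lp}
If $1<p<\infty$, $p\ne2$ and $m\ge e^{1/(\eps r)}$, then $d_p(m,\eps,r,1/m)\ge\kappa_pe^{\kappa/(\eps r)}\log m$.
\end{theorem}
\begin{proof}
Set
\[
L=\Big\lfloor\frac1{2\cdot10^5\eps r}\Big\rfloor,\qquad n=2^L,\qquad k=\lceil400^p\rceil,\qquad T=\lfloor m^{1/(2k)}\rfloor.
\]
Then $L\ge500$ and $n\le m^{1/100}$. Take the wedge instance of $T$ butterflies placed on disjoint sets of coordinates. It has $Tm_0\le2n^2\sqrt m\le m$ constraints. For every copy, use the tests from the proof of Theorem~\ref{thm:single}. Add the test (T2) for every set formed by the same row of $W_0$ in $k$ different copies. In total there are at most $8Tm_0+nT^k\le17n^2\sqrt m<m$ tests. So some realization of a given reduction to $d$ variables is accurate at all of them.

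As before, every copy satisfies (a) and (b), and
\begin{equation}\label{eq:dn}
d/n\ge\kappa_*10^{-q}.
\end{equation}
Choose $\tau$ with $\tau^qd=\kappa_*n/2$. By Lemma~\ref{lem:fly}, in each copy we can select a row of $Z_0$ whose $\tau$-peak has norm greater than $1/10$.

Each selected peak has at most $h=(10/\tau)^q=\C_pd/n$ nonzero entries. The number of possible supports is at most $\sum_{i\le h}\binom di\le n^h(1+1/n)^d\le n^he^{d/n}$. On each support, the ball of radius $10$ is covered by at most $801^h$ balls of radius $1/40$. The peaks therefore fall into at most $R=(801n)^he^{d/n}$ classes, each with a common support and diameter at most $1/20$.

Suppose $T\ge knR$. Then $k$ selected rows, say $z_1,\dots,z_k$, have the same position in $Z_0$ and peaks in the same class. Choose a unit vector $u$, supported on the common support, whose inner product with the first peak is less than $-1/10$. Each $z_j$ agrees with its peak on that support, so $z_j^\top u\le-1/20$ for all $j$. This contradicts Lemma~\ref{lem:margin}(i), because $8k^{-1/p}+5\rho<1/20$.

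Hence $T<knR$. Using Eq.~\eqref{eq:dn}, we obtain
\[
\log m\le2k\log(2T)\le2k\big(\log(2kn)+h\log(801n)+d/n\big)\le\C_p\,\frac dn\,\log n.
\]
The theorem follows, since $n/\log n\ge\sqrt n\ge e^{\kappa/(\eps r)}$.
\end{proof}

\subsection{Matching projections for linear and quadratic models}\label{s:upper}

The upper bounds come from a random map that is drawn without looking at the data and applied to each row separately. In this subsection $\delta$ is a free parameter.

\begin{lemma}\label{lem:embed}
Let $1<q<\infty$, $0<\delta<1$ and $n,N\ge1$. There is a random map $\Phi$ from the unit ball of $\ell_q^n$ to $\R^d$, with $d\le e^{\C_p/\delta}\log(2N)$, with the following property. For any $a_1,\dots,a_N$ in that ball, with probability at least $1/2$,
\begin{equation}\label{eq:embed}
\bigg|\,\Big\|\sum_iy_i\Phi(a_i)\Big\|_q-\Big\|\sum_iy_ia_i\Big\|_q\bigg|\le\delta\|y\|_1\qquad\mbox{for all }y\in\R^N.
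\end{equation}
For $q=2$ one may take $d\le\C\delta^{-2}\log(2N)$ and $\Phi(a)=Pa$, where $P$ has independent centered Gaussian entries of variance $1/d$.
\end{lemma}
\begin{proof}
For $q=2$, the matrix deviation inequality \cite{LMPV} states that, for any bounded set $D$ and a standard Gaussian vector $g$,
\[
\E\sup_{z\in D}\big|\|Pz\|_2-\|z\|_2\big|\le\C d^{-1/2}\,\E\sup_{z\in D}|g^\top z|.
\]
For $D=\mathrm{conv}\{\pm a_i\}$, the last expectation is at most $\sqrt{2\log(2N)}$. Markov's inequality finishes this case.

For general $q$ we build $\Phi$ in three steps, each with error $\delta/3$. All the maps are odd, so in the first two steps we may assume $y\ge0$ and $\sum_iy_i=1$.

\smallskip
{\it Step 1: bounded functions.} Let $K=\max\{q+1,12p/\delta\}$, $M=e^K$ and
\[
\varphi(t)=\Big(\frac{q+1}K\Big)^{1/q}\max\{0,\,1-|2t/K-1|\}.
\]
This function is supported on $[0,K]$ and bounded by $1$. In $L_q(\R)$ it satisfies $\|\varphi\|_q=1$ and $\|\varphi'\|_q\le4/K$. Hence $\|\varphi(\cdot+s)-\varphi\|_q\le4|s|/K$.

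Give $\Omega=\{1,\dots,n\}\times(0,\infty)$ the measure $\mu$ with density $e^{-qt}$ on each half-line. For $\|a\|_q\le1$, define
\[
F_a(l,t)=M^{-1}a_l\,e^t\,\varphi(t+\log|a_l|),
\]
with $F_a(l,t)=0$ if $a_l=0$. Then $|F_a|\le1$, and the support of $F_a$ has measure at most $\sum_l|a_l|^q/q\le1$.

Put $f=\sum_iy_iF_{a_i}$, $z=\sum_iy_ia_i$ and $\lambda_l=(\sum_iy_i|a_{il}|^q)^{1/q}$, so that $\sum_l\lambda_l^q\le1$. Coordinates with $\lambda_l=0$ can be ignored. The function $G(l,t)=z_le^t\varphi(t+\log\lambda_l)$ has $L_q(\mu)$ norm $\|z\|_q$. Let $s_i=|a_{il}|/\lambda_l$. By Minkowski's inequality, the norm of $Mf-G$ on the $l$th half-line is at most
\[
\frac{4\lambda_l}K\sum_iy_is_i|\log s_i|\le\frac{4\lambda_l}K\sum_iy_i\Big(1+\frac{s_i^q}{q-1}\Big)=\frac{4p\lambda_l}K.
\]
Summing $q$th powers over $l$ gives
\begin{equation}\label{eq:step1}
\big|M\|f\|_{L_q(\mu)}-\|z\|_q\big|\le4p/K\le\delta/3.
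\end{equation}

\smallskip
{\it Step 2: bounded random variables.} Let $\Pi$ be a Poisson process on $\Omega$ with intensity $\eta\mu$, where $0<\eta\le1$. Write $Y(f)=\sum_{\omega\in\Pi}f(\omega)$, and let $\xi_a$ be $Y(F_a)$ clipped to $[-1,1]$. The number $\nu_a$ of points in the support of $F_a$ is Poisson with mean at most $\eta$. We have $|Y(F_a)-\xi_a|\le(\nu_a-1)_+$ and $\E(\nu_a-1)_+^q\le\C_p\eta^2$. By Minkowski's inequality,
\begin{equation}\label{eq:clip}
\Big(\E\Big|Y(f)-\sum_iy_i\xi_{a_i}\Big|^q\Big)^{1/q}\le\C_p\eta^{2/q}.
\end{equation}

Let $Y=Y(f)$ and $\psi(s)=\mathrm{sign}(s)|s|^{q-1}$. The Mecke formula \cite[Theorem~4.1]{LP} states that $\E\sum_{\omega\in\Pi}h(\omega,\Pi)=\eta\int\E\,h(\omega,\Pi\cup\{\omega\})\,d\mu(\omega)$ for integrable $h$. Taking $h=f(\omega)\psi(Y)$ gives
\[
\E|Y|^q=\eta\int f(\omega)\,\E\,\psi(Y+f(\omega))\,d\mu(\omega).
\]
For $|a|\le1$ we have $|\psi(s+a)-\psi(a)|\le\C_p(|s|+|s|^{q-1})$. Since $|Y|\le\sum_iy_i\nu_{a_i}$, we have $\E|Y|\le\eta$. By Jensen's inequality, $\E|Y|^{q-1}$ is at most $\eta^{q-1}$ if $q\le2$, and at most $\max_i\E\nu_{a_i}^{q-1}\le\C_p\eta$ if $q>2$. As $|f|\le1$ and $\int|f|\,d\mu\le1$, it follows that
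\[
\big|\eta^{-1}\E|Y|^q-\|f\|_{L_q(\mu)}^q\big|\le\C_p\eta^\beta,\qquad\beta=\min\{1,q-1\}.
\]
Combine this with Eq.~\eqref{eq:step1}, Eq.~\eqref{eq:clip} and the inequality $|s^{1/q}-t^{1/q}|\le|s-t|^{1/q}$. We get
\begin{equation}\label{eq:step2}
\bigg|M\eta^{-1/q}\Big(\E\Big|\sum_iy_i\xi_{a_i}\Big|^q\Big)^{1/q}-\|z\|_q\bigg|\le\frac\delta3+\C_pM\eta^{\beta/q}\le\frac{2\delta}3
\end{equation}
for $\eta=(\kappa_p\delta/M)^{q/\beta}$ with $\kappa_p$ small enough.

\smallskip
{\it Step 3: sampling.} Take $d$ independent copies of $\Pi$ and set
\[
\Phi(a)=M(\eta d)^{-1/q}\big(\xi_a^{(1)},\dots,\xi_a^{(d)}\big).
\]
The function $|s|^q$ is $q$-Lipschitz on $[-1,1]$ and vanishes at $0$. Let $\sigma_1,\dots,\sigma_d$ be independent random signs. Symmetrization and the contraction principle \cite[Lemma~6.3 and Theorem~4.12]{LT} cost factors $2$ and $2q$ respectively, and give
\[
\E\sup_{\|y\|_1\le1}\bigg|\frac1d\sum_{j=1}^d\Big|\sum_iy_i\xi_{a_i}^{(j)}\Big|^q-\E\Big|\sum_iy_i\xi_{a_i}\Big|^q\bigg|\le4q\,\E\max_i\Big|\frac1d\sum_{j=1}^d\sigma_j\xi_{a_i}^{(j)}\Big|\le4q\sqrt{\frac{2\log(2N)}d}.
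\]
Choose $d=\lceil128q^2\eta^{-2}(3M/\delta)^{2q}\log(2N)\rceil$, which is at most $e^{\C_p/\delta}\log(2N)$. With probability at least $1/2$, the supremum is then at most $\eta(\delta/(3M))^q$. Taking $q$th roots and using Eq.~\eqref{eq:step2} proves Eq.~\eqref{eq:embed}.
\end{proof}

Quadratic models need no extra work. Scale the nonzero rows of $A$ to unit $\ell_q$ norm; scaling a constraint in both problems changes neither of them. Write $Q=\sum_{j=1}^k\sigma_jf_jg_j^\top$ with $\sigma_j\ge0$ and $\|f_j\|_q,\|g_j\|_q\le1$, and put $\sigma=\sum_j\sigma_j$. For $p=2$, one can take $k$ to be the rank of $Q$ and $\sigma$ its nuclear norm. Define $\bar A$ and $\bar c$ by applying $\Phi$ to the rows of $A$ and to $c$, and let $\bar Q=\sum_j\sigma_j\Phi(f_j)\Phi(g_j)^\top$.

\begin{theorem}\label{thm:upper}
Let $1<p<\infty$ and $\eps,r\in(0,1)$. Take $\Phi$ from Lemma~\ref{lem:embed} with $\delta=\eps r/3$ and $N=m+1+2k$. With probability at least $1/2$, simultaneously for all $r$-full $b$, the values of
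\[
\min\,\{x^\top Qx+c^\top x\mid Ax\le b,\ \|x\|_p\le1\}\quad\mbox{and}\quad\min\,\{u^\top\bar Qu+\bar c^\top u\mid\bar Au\le b,\ \|u\|_p\le1\}
\]
differ by at most $\eps(1+4\sigma)$.
\end{theorem}
\begin{proof}
Let $V$ be the matrix whose $N$ rows are those of $A$, together with $c$, the $f_j$ and the $g_j$. Let $\bar V$ be the matrix of their images, and assume Eq.~\eqref{eq:embed}. That inequality compares the support functions of the convex sets $\{Vx\mid\|x\|_p\le1\}$ and $\{\bar Vu\mid\|u\|_p\le1\}$. It shows that each point of either set is within $\ell_\infty$ distance $\delta$ of the other set. The two objectives are the same function of $Vx$ and of $\bar Vu$, and this function is $(1+4\sigma)$-Lipschitz on $[-2,2]^N$ in the $\ell_\infty$ norm.

Let $x_0$ be the center of a feasible ball of radius $r$. Zero rows of $A$ are mapped to zero and can be ignored, so $Ax_0\le b-r\one$. For $x$ in the unit ball, put $x'=(1-\delta/r)x+(\delta/r)x_0$. Then $\|Vx'-Vx\|_\infty\le2\delta/r$.

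If $x$ is feasible, then $Ax'\le b-\delta\one$. So a point $u$ of the unit ball with $\|\bar Vu-Vx'\|_\infty\le\delta$ is feasible for the reduced problem. Conversely, if $u$ is feasible for the reduced problem, choose $x$ in the unit ball with $\|Vx-\bar Vu\|_\infty\le\delta$. Then $Ax\le b+\delta\one$, so $x'$ is feasible. In both directions the image point moves by at most $\delta+2\delta/r\le\eps$, which proves the bound.
\end{proof}

With $Q=0$, any successful outcome in Theorem~\ref{thm:upper} is an $(\eps,r,0)$-reduction. This gives the upper bounds in Theorem~\ref{thm:main}. The lower bounds are Theorems~\ref{thm:euclid}, \ref{thm:lp} and~\ref{thm:ends}.

\section*{Conclusion}

For small $\eps$ and $r$ and sufficiently many constraints, the Gaussian projection of \cite{VPDL} uses the optimal number of variables, up to a constant factor, among value-preserving reductions that do not depend on the right-hand side. Its quadratic dependence on the inverse fullness is therefore unavoidable. Among $\ell_p$ trust regions, only the Euclidean one admits such reductions, with failure probability $1/m$, to a dimension polynomial in $1/\eps$, $1/r$ and $\log m$.

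Two questions remain for $1<p<\infty$, $p\ne2$. We have not determined the constant in the exponent of Theorem~\ref{thm:main}(ii). We also do not know whether its lower bound persists when a constant failure probability is allowed.

\end{document}
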